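\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\GMax}{\mathit{GMax}}
\newcommand{\GMin}{\mathit{GMin}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Distributing Knowledge into a Bounded Number of Horn Bases:\\
Always Possible or NEXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

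\begin{document}
\maketitle

\begin{abstract}
Knowledge distribution, introduced by Haret, Mailly and Woltran, inverts
belief merging: a knowledge base is to be recovered by merging bases from a
restricted fragment. Their work left open which knowledge bases arise from
Dalal revision of a single Horn base, and when a prescribed number $k$ of
Horn bases is enough. We determine the complexity of these questions for
every fixed $k$, for Hamming distance with sum, leximax or leximin
aggregation. The input is a set of propositional formulas and, as in the
original work, the bases may use new atoms that are false in the result.
With the sum, three Horn bases, possibly of exponential size, represent any
knowledge base. In every other case (one or two bases with the sum, any fixed
number with leximax or leximin) the problem is $\NEXP$-complete, whether or
not new atoms are allowed. In particular, recognizing the outcomes of Dalal
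revision of a Horn base by a Horn formula is provably outside $\NP$ and
$\coNP$, and for leximax and leximin the least number of bases is
$\NEXP$-hard to approximate within any constant factor.
\end{abstract}

\section{Introduction}

The Horn fragment is not closed under the standard belief change operators.
Much research has gone into repairing this, by refining the operators or by
adapting the postulates \cite{CPPW14,CPRW14,DP15,HRW15}. Haret, Mailly and
Woltran \cite{HMW16} asked instead how far from a fragment the unrepaired
operators can lead. They call a knowledge base $K$ \emph{distributable} if it
is the result of merging bases from the fragment under a constraint from the
fragment, and \emph{simplifiable} if one base is enough. For Hamming
distance, the latter means that $K$ is an outcome of Dalal's revision
\cite{Dalal88}.

For two fragments they found clean answers. A knowledge base is simplifiable
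in 1CNF only if it is already equivalent to a 1CNF formula, and with the help
of new atoms every knowledge base is simplifiable in 2CNF. For Horn they gave
examples of both kinds and asked for an exact characterization. They also
asked when a given number of bases suffices, and about the complexity of
distribution. These questions belong together: if the bases stand for storage
devices of limited expressiveness, one wants to know how many devices are
needed and whether that number can be computed.

We show that for Horn bases the answer takes one of two extreme forms. With
the sum as aggregation function and new atoms available, three bases always
suffice. For fewer bases, and for any fixed number of bases under $\GMax$ or
$\GMin$, the question is complete for nondeterministic exponential time. So
although Horn revision lies between 1CNF and 2CNF revision in expressive
power, its outcomes are far harder to recognize than those of either. This
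also explains why the missing characterization was not found: no criterion
that can be checked in $\NP$ or in $\coNP$ is correct.

\paragraph{Related Work.}
The closest work is \cite{HMW16}, and we are not aware of later progress on
its questions about Horn bases. Its positive results for Horn and Hamming
distance concern knowledge bases with at most three models. In the forward
direction, reasoning from a Dalal revision is $\Theta_2^p$-complete, even for
Horn formulas \cite{EG92,CPW17}. Liberatore studies other inverse problems,
in which the bases are given and their reliability is unknown
\cite{Lib14,Lib21}. Disjunctions of Horn theories, which turn out to govern
simplifiability, were investigated in \cite{EIM01}.

Our hardness proof passes through a gap version of hypergraph coloring. Such
problems are known to be $\NP$-hard \cite{DRS05}, and this can be shown
without the PCP theorem \cite{BK22,Wro22}. We need a succinct version in
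which the proper subsets of the edges can be colored as well, and we prove it
directly. Lemma~\ref{lem:queries} borrows two ideas: extracting a solution
from short lists of partial solutions, as in Barto and Kozik \cite{BK22}, and
obtaining such lists from bounds on intersecting families, as in
\cite{DGKR05}. Our upper bounds use the slice functions of circuit complexity
\cite{Weg87}.

\paragraph{Main Contributions.}
The main result (Theorem~\ref{thm:main}) classifies distribution into $k$
Horn bases, for every fixed $k$ and the three Hamming-based operators of
\cite{HMW16}, with new atoms allowed. Its hardness part holds with a gap
(Theorem~\ref{thm:gap}): it is $\NEXP$-hard to tell knowledge bases that need
one Horn base from those that need more than $k$ under $\GMax$ and $\GMin$
and more than two under the sum. We also show that under $\GMax$ and $\GMin$
the worst-case number of bases for $n\geq 2$ atoms lies between $\sqrt n$ and
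$n+2$. Finally, for knowledge bases whose Horn closure is a subcube we
characterize simplifiability exactly (Theorem~\ref{thm:sperner}). This
corrects a proposition in the arXiv version of \cite{HMW16}.

\section{Background}

\paragraph{Horn Logic.}
An interpretation is identified with the set of atoms that it makes true. A
knowledge base (KB) $K$ is a finite set of propositional formulas over a
finite alphabet $\U$, and $\Mod(K)\subseteq 2^\U$ is its set of models. A
Horn formula is a conjunction of clauses with at most one positive literal
each, and a Horn base is a KB of Horn formulas. We call a family of sets
\emph{closed} if it is closed under binary intersection, and write $\Cl(\M)$
for the least closed family containing $\M$. The model sets of Horn bases are
exactly the closed families. In particular, a consistent Horn base has a
least model. We write $[n]=\{1,\dots,n\}$ and use $\sd$ for symmetric
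difference.

\paragraph{Merging Operators.}
The Hamming distance is $H(\omega,\omega')=|\omega\sd\omega'|$, and
$H(\omega,K)$ is the least distance from $\omega$ to a model of $K$. A
profile $E=(K_1,\dots,K_k)$ of consistent KBs assigns to $\omega$ the vector
$(H(\omega,K_1),\dots,H(\omega,K_k))$. Under $\Sigma$, vectors are compared
by their sums. Under $\GMax$ (leximax) and $\GMin$ (leximin) they are sorted
in decreasing and increasing order, respectively, and then compared
lexicographically. Throughout, $\otimes\in\{\Sigma,\GMax,\GMin\}$. The models
of $\Delta^{H,\otimes}_\mu(E)$ are the models of the constraint $\mu$ whose
vectors are minimal \cite{KP02}. For $k=1$ all three operators are Dalal's
revision. Adding a tautological base to a profile does not change the result.

\paragraph{Results Used.}
Besides the nondeterministic time hierarchy theorem, we rely on three
published facts.
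\begin{description}
\item[Fact A \cite{dBTK51}.] The subsets of a $b$-element set can be
partitioned into $\binom{b}{\lfloor b/2\rfloor}$ chains under inclusion.
\item[Fact B \cite{AK98,FT99}.] Let $m\geq r\geq 1$ and $q\geq r+1$. If any
two words in a family $\mathcal{A}\subseteq[q]^m$ agree in at least $r$
positions, then $|\mathcal{A}|\leq q^{m-r}$.
\item[Fact C \cite{BFL91}.] The following problem, oracle-3-satisfiability,
is $\NEXP$-complete under polynomial-time many-one reductions. The input is a
propositional formula $\Phi(z_0,z_1,z_2,z_3,v_1,v_2,v_3)$, where each $z_i$
is a block of $\ell$ variables and each $v_i$ is a single variable. The
question is whether there is a function $\sigma:\{0,1\}^\ell\to\{0,1\}$ such
that $\Phi(z_0,z_1,z_2,z_3,\sigma(z_1),\sigma(z_2),\sigma(z_3))$ is true for
all $z_0,\dots,z_3\in\{0,1\}^\ell$. If so, we call $\Phi$ \emph{solvable}.
\end{description}
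In \cite{BFL91} the block $z_0$ may differ in length from the others. Padding
with dummy variables gives the form above.

\section{Main Concepts and General Results}

We begin with the bounded version of distributability.

\begin{definition}\label{def:dist}
A KB $K$ over $\U$ is \emph{$k$-distributable w.r.t.\ $\Delta^{H,\otimes}$}
if there are a finite set $N$ of new atoms, a profile $E$ of at most $k$
consistent Horn bases over $\U\cup N$, and a Horn formula $\mu$ over
$\U\cup N$ such that
\[
\Mod(\Delta^{H,\otimes}_\mu(E))=\Mod(K).
\]
We then say that $(E,\mu)$ \emph{distributes} $K$. If $k=1$, we call $K$
\emph{simplifiable}.
\end{definition}

The right-hand side consists of subsets of $\U$, so the new atoms must be
false in the result. This is how new atoms are used in the constructions of
\cite{HMW16}, for 2CNF as well as for Horn. We say \emph{without new atoms}
when we require $N=\emptyset$. Our main result is the following.

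\begin{theorem}\label{thm:main}
Fix $k\geq 1$ and $\otimes\in\{\Sigma,\GMax,\GMin\}$.
\begin{enumerate}
\item If $\otimes=\Sigma$ and $k\geq 3$, then every KB is $k$-distributable
w.r.t.\ $\Delta^{H,\otimes}$.
\item In all other cases, deciding whether a given KB is $k$-distributable
w.r.t.\ $\Delta^{H,\otimes}$ is $\NEXP$-complete. In these cases the problem
without new atoms is $\NEXP$-complete too.
\end{enumerate}
\end{theorem}

Part 1 is Theorem~\ref{thm:upper}(1). Part 2 follows from
Proposition~\ref{prop:member} and Theorem~\ref{thm:gap}.

Suppose that $((K_1,\dots,K_k),\mu)$ distributes $K$. The following
observations are immediate from the definitions. The first is Proposition~2
of \cite{HMW16}.
\begin{description}
\item[(O1)] $\Cl(\Mod(K))\subseteq\Mod(\mu)$, and $\mu$ can be replaced by a
Horn formula for which equality holds.
\item[(O2)] If $\omega\in\Mod(K)$, $\omega'\in\Mod(\mu)$ and
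$H(\omega',K_i)\leq H(\omega,K_i)$ for all $i$, then $\omega'\in\Mod(K)$.
\item[(O3)] The vectors of all models of $K$ have the same sum. Under $\GMax$
and $\GMin$ they are permutations of one another.
\end{description}

Next, we describe which distance functions a Horn base can have.

\begin{lemma}\label{lem:normal}
A function $f:2^\U\to\mathbb{N}$ has the form $f(\omega)=H(\omega,K')$, for a
consistent Horn base $K'$ that may use new atoms, if and only if
\[
f(\omega)=\min_{y\in\M}\bigl(H(\omega,y)+g(y)\bigr)
\]
for a nonempty closed family $\M\subseteq 2^\U$ and a function
$g:\M\to\mathbb{N}$ that is monotone under inclusion.
\end{lemma}

\begin{proof}
Given $K'$, let $\M=\{w\cap\U\mid w\in\Mod(K')\}$, which is closed. For
$y\in\M$, let $w_y$ be the least model whose restriction to $\U$ is $y$, and
put $g(y)=|w_y\setminus\U|$. The displayed equation then holds. If
$y\subseteq y'$, then $w_y\cap w_{y'}$ is a model with restriction $y$. Hence
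$w_y\subseteq w_{y'}$, and $g$ is monotone.

Conversely, let $m=\max g$ and take new atoms $p_1,\dots,p_m$. The sets
$y\cup\{p_1,\dots,p_j\}$ with $y\in\M$ and $g(y)\leq j\leq m$ form a closed
family, because $g(y\cap y')\leq\min(g(y),g(y'))$. A Horn base with these
models has the required distances.
\end{proof}

\begin{lemma}\label{lem:least}
Let $m$ be the least model of a consistent Horn base $K'$, and let $a$ be an
atom.
\begin{enumerate}
\item If $a\in m$ and $a\notin\omega$, then
$H(\omega\cup\{a\},K')=H(\omega,K')-1$.
\item If $a\notin m$, then $H(\{a\},K')\geq H(\emptyset,K')$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case every model contains $a$. In the second, every model $w$
satisfies $m\subseteq w\setminus\{a\}$, so
$H(\{a\},w)\geq|m|=H(\emptyset,K')$.
\end{proof}

Definition~\ref{def:dist} puts no bound on the number of new atoms, but
Lemma~\ref{lem:normal} yields one.

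\begin{proposition}\label{prop:member}
For fixed $k$ and $\otimes$, deciding $k$-distributability w.r.t.\
$\Delta^{H,\otimes}$ is in $\NEXP$, with or without new atoms.
\end{proposition}

\begin{proof}
Let $n=|\U|$. By (O1) we may assume $\Mod(\mu)=\Cl(\Mod(K))$, so only the
distances of subsets of $\U$ matter. Represent the bases by pairs
$(\M_i,g_i)$ as in Lemma~\ref{lem:normal}, and let $o_i=\min g_i$. All
distances to the $i$-th base lie in $[o_i,o_i+n]$. They do not change if we
replace $g_i$ by the monotone function $\min(g_i,o_i+n)$.

For $\Sigma$ we may subtract $o_i$ from $g_i$. For $\GMax$ and $\GMin$, sort
the $o_i$ and shift the functions $g_i$ so that the least offset becomes $0$,
each gap larger than $n+1$ between consecutive offsets becomes $n+1$, and the
other gaps stay as they are. This preserves all order relations among the
numbers $H(\omega,K_i)$, and hence the result of merging.

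So we may assume $g_i\leq k(n+1)$. We guess the tables of all $\M_i$ and
$g_i$, and check closure, monotonicity and the result of merging in
exponential time. Without new atoms we require $g_i=0$.
\end{proof}

\section{Hamming Distance and Few Horn Bases}

We first give the constructions that work for every KB. We then turn to a
single base and identify the combinatorial problem behind simplifiability.

\subsection{Bases for Arbitrary Knowledge}

\begin{theorem}\label{thm:upper}
Every KB $K$ over $n$ atoms is
\begin{enumerate}
\item $3$-distributable w.r.t.\ $\Delta^{H,\Sigma}$, and
\item $(n+2)$-distributable w.r.t.\ $\Delta^{H,\GMax}$ and
$\Delta^{H,\GMin}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $K$ is inconsistent, take $\mu=\bot$. Otherwise let $\mu$ say only that
all new atoms are false. Call $g:2^\U\to\mathbb{N}$ \emph{slow} if adding an
atom to the argument raises the value by $0$ or $1$. A slow function is
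monotone and satisfies $g(\omega)\leq H(\omega,y)+g(y)$. By
Lemma~\ref{lem:normal} with $\M=2^\U$, it is the distance function of a Horn
base.

For $0\leq j\leq n$, put $s_j(\omega)=1$ if $|\omega|>j$, or if $|\omega|=j$
and $\omega\notin\Mod(K)$. Put $s_j(\omega)=0$ otherwise. Each $s_j$ is slow.
The sum $\sum_j s_j(\omega)$ is $|\omega|$ for models of $K$ and $|\omega|+1$
for non-models.

(1) Adding an atom to a set of size $j$ can change only $s_j$ and $s_{j+1}$.
Hence $\sum_{j\text{ even}}s_j$ and $\sum_{j\text{ odd}}s_j$ are both slow.
Take Horn bases for these two functions, and as a third base the conjunction
of all atoms of $\U$, whose distance function is $n-|\omega|$. The three
distances add up to $n$ on models of $K$ and to $n+1$ on non-models.

(2) Take bases for the slow functions $n-j+s_j$, where $0\leq j\leq n$. Add a
base with distance function $n+1-|\omega|$, given by $\M=\{\U\}$ and $g=1$.
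Let $|\omega|=m$. If $\omega$ is a model of $K$, then the bases with $j<m$
contribute $n+1,\dots,n-m+2$, the last base contributes $n-m+1$, and the
bases with $j\geq m$ contribute $n-m,\dots,0$. So the vector is a permutation
of $(0,1,\dots,n+1)$. If $\omega$ is not a model, then the entry $n-m$ is
raised by one, which is strictly worse under both $\GMax$ and $\GMin$.
\end{proof}

These bases may be exponentially larger than $K$. The number three cannot be
lowered.

\begin{example}\label{ex:three}
Let $\U=\{a_1,\dots,a_n\}$ with $n\geq 4$, and let $K$ exclude exactly the
interpretations $\emptyset$ and $\{a_1,a_2\}$. Both are intersections of
models of $K$. Suppose that two bases distribute $K$ under $\Sigma$. Every
singleton is a model of $K$ and $\emptyset$ is not, so by (O2) and
Lemma~\ref{lem:least}(2) every atom lies in the least model of one of the
bases. Adding an atom thus lowers one distance by $1$ and raises the other by
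at most $1$. But then $\{a_1,a_2\}$ is at least as good as $\{a_1\}$, a
contradiction.\hfill$\diamond$
\end{example}

Under $\GMax$ and $\GMin$, no constant number of bases is enough.

\begin{proposition}\label{prop:sqrt}
Let $n\geq 2$. If $K=\{a_1\vee\dots\vee a_n\}$ is $k$-distributable w.r.t.\
$\Delta^{H,\GMax}$ or $\Delta^{H,\GMin}$, then $k\geq\sqrt n$.
\end{proposition}

\begin{proof}
Let $A_i$ be the set of atoms of $\U$ in the least model of the $i$-th base.
As in Example~\ref{ex:three}, the sets $A_i$ cover $\U$. The nonempty subsets
of $A_i$ are models of $K$, and by Lemma~\ref{lem:least}(1) their distances
to the $i$-th base take $|A_i|$ different values. By (O3), all these values
occur in one vector of length at most $k$. Hence $|A_i|\leq k$ and
$n\leq k^2$.
\end{proof}

\subsection{A Single Base}

Atoms that are true in all models of $K$ look irrelevant. In fact a Horn base
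can use them as labels that keep different parts of $K$ apart. For disjoint
alphabets $V$ and $B$ and a nonempty family $F\subseteq 2^V$, let $K(F,B)$
denote a KB over $V\cup B$ whose models are the sets $x\cup B$ with $x\in F$.

\begin{theorem}\label{thm:sperner}
Let $b=|B|$. If $F$ is a union of at most $\binom{b}{\lfloor b/2\rfloor}$
closed families, then $K(F,B)$ is simplifiable without new atoms. If
$\Cl(F)=2^V$, then this condition is also necessary for $K(F,B)$ to be
simplifiable, even with new atoms.
\end{theorem}

\begin{proof}
Let $F=\bigcup_\gamma F_\gamma$ with each $F_\gamma$ closed, and choose
distinct sets $C_\gamma\subseteq B$ of size $\lfloor b/2\rfloor$. Consider
the sets $x\cup C_\gamma$ with $x\in F_\gamma$, together with all sets
$x\cup C$ with $x\subseteq V$, $C\subseteq B$ and $|C|<\lfloor b/2\rfloor$.
They form a closed family, so they are the models of a Horn base $K'$. The
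distance $H(x\cup B,K')$ is $\lceil b/2\rceil$ if $x\in F$, and larger
otherwise. Take $\mu=\bigwedge B$.

For necessity, let $((K'),\mu)$ distribute $K(F,B)$. By (O1), $y\cup B$ is a
model of $\mu$ for every $y\subseteq V$. For $x\in F$, choose a model $w(x)$
of $K'$ nearest to $x\cup B$. Then $w(x)\cap V=x$, since otherwise
$(w(x)\cap V)\cup B$ would be strictly closer to $K'$ than $x\cup B$.

Partition $2^B$ into chains by Fact~A, and partition $F$ according to the
chain that contains $w(x)\cap B$. Let $x_1,\dots,x_r$ lie in one class, with
$w(x_1)\cap B$ the smallest of the sets $w(x_j)\cap B$. Put
$y=\bigcap_j x_j$ and $w=\bigcap_j w(x_j)$. Then $w$ is a model of $K'$ with
$w\cap V=y$ and $w\cap B=w(x_1)\cap B$, and its new atoms are among those of
$w(x_1)$. Hence $H(y\cup B,w)\leq H(x_1\cup B,w(x_1))$, and $y\in F$ by (O2).
So the closure of each class is contained in $F$.
\end{proof}

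\begin{example}\label{ex:or}
Let $V=\{a_1,a_2\}$ and $F=\{\{a_1\},\{a_2\},\{a_1,a_2\}\}$. Then
$\Cl(F)=2^V$, and $F$ is a union of two closed families but is not closed.
Hence $K(F,B)$ is simplifiable exactly when $|B|\geq 2$. For
$B=\{b_1,b_2\}$, the base $K'$ has the models $\{a_1,b_1\}$,
$\{a_1,a_2,b_1\}$, $\{a_2,b_2\}$ and the four subsets of $V$. The three
models of $K(F,B)$ are at distance $1$ from $K'$, while $B$ is at distance
$2$.

Proposition~11 in the arXiv version of \cite{HMW16} states that $K(F,B)$ is
not simplifiable for any $B$. That statement needs the hypothesis
$|B|\leq 1$, which does hold for the KB $\{a\vee b\}$ to which it is applied
there.\hfill$\diamond$
\end{example}

\section{The Hardness of Bounded Distribution}

This section proves the central result.

\begin{theorem}\label{thm:gap}
For every fixed $k\geq 2$ there is a polynomial-time map from instances
$\Phi$ of oracle-3-satisfiability to KBs $K_\Phi$ with the following
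properties.
\begin{enumerate}
\item If $\Phi$ is solvable, then $K_\Phi$ is simplifiable without new atoms.
\item If $\Phi$ is not solvable, then $K_\Phi$ is not $2$-distributable
w.r.t.\ $\Delta^{H,\Sigma}$, and not $k$-distributable w.r.t.\
$\Delta^{H,\GMax}$ or $\Delta^{H,\GMin}$, even with new atoms.
\end{enumerate}
\end{theorem}

The KB will have the form $K(F,B)$, where $F$ encodes a hypergraph. By
Theorem~\ref{thm:sperner}, one base can use the atoms of $B$ to separate
$\binom{b}{\lfloor b/2\rfloor}$ color classes. We will see that on our
instances the profiles in part~2 can separate at most $2^{kb}$. We therefore
need a hypergraph that requires either few colors or more than a fixed power
of that number. There is one further difficulty. A closed family contains all
partial intersections of its members, so when few colors suffice we must
color sets of vertices as well as single vertices.

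We fix the following constants, which depend only on $k$:
\begin{gather*}
d=4k,\qquad u=2^{d+1},\qquad q=2u,\qquad b=2(d+3),\qquad c=2^{kb},\\
t=4cd,\qquad R=k(b+k),\qquad J=c(2R+1).
\end{gather*}
Since $kb=d(d+3)/2\leq d(d+2)$ and $\binom{b}{b/2}\geq 2^{b/2}=2q$, they
satisfy
\begin{equation}\label{eq:const}
c\leq q^d,\qquad \binom{b}{b/2}\geq q+u+2,\qquad q\geq d+2,\qquad
2^u\geq u+1+k.
\end{equation}

\subsection{A Coloring Gap}

Fix $\Phi$, and call the elements of $Z=\{0,1\}^\ell$ \emph{cells}. For
$Y\subseteq Z$, an assignment $\sigma:Y\to\{0,1\}$ is \emph{legal} if
$\Phi(z_0,z_1,z_2,z_3,\sigma(z_1),\sigma(z_2),\sigma(z_3))$ holds for all
$z_0,\dots,z_3\in Y$. Restrictions of legal assignments are legal, and $\Phi$
is solvable if and only if there is a legal assignment on $Z$.

\begin{definition}
A \emph{query} consists of a tuple $(z_1,\dots,z_t)$ of cells and a table
$T:\{0,1\}^t\to[q]$. Its \emph{value} under $\sigma$ is
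$T(\sigma(z_1),\dots,\sigma(z_t))$. For a nonempty set $Q$ of queries, $Z(Q)$
is the set of cells occurring in $Q$. The set $Q$ is \emph{contradictory} if
no legal assignment on $Z(Q)$ gives all queries in $Q$ the same value.
\end{definition}

If $\Phi$ has a solution, then coloring each query by its value uses $q$
colors and leaves no contradictory set monochromatic. Otherwise even $c$
colors are too few.

\begin{lemma}\label{lem:queries}
If $\Phi$ is not solvable, then every coloring of the queries with $c$ colors
has a monochromatic contradictory set of at most $u$ queries.
\end{lemma}

\begin{proof}
For $Y\subseteq Z(Q)$, let $\Lambda(Q,Y)$ be the set of restrictions to $Y$
of those legal assignments on $Z(Q)$ that give all queries in $Q$ the same
value. Enlarging $Q$ can only remove elements from $\Lambda(Q,Y)$, and
shrinking $Y$ cannot increase its size. Say that a color class $\Gamma$
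\emph{$(r,v)$-confines} $Y$ if there is a nonempty $Q\subseteq\Gamma$ with
$|Q|\leq v$, $Y\subseteq Z(Q)$ and $|\Lambda(Q,Y)|\leq r$. In that case
$\Gamma$ also $(r,v)$-confines every subset of $Y$.

\emph{Step 1: every $Y$ with $|Y|\leq t$ is $(d,2)$-confined by some class.}
Fix a $t$-tuple of cells that contains $Y$. There are $q^{2^t}$ queries with
this tuple. By (\ref{eq:const}), some class contains at least
$q^{2^t-d}>q^{2^t-(d+1)}$ of them. By Fact~B with $r=d+1$, two queries in
this class have tables that agree on at most $d$ arguments. At most $d$
assignments to the cells of the tuple give these two queries the same value.

\emph{Step 2: a single class $\Gamma$ $(d,2)$-confines every $Y$ with
$|Y|\leq 4d$.} Otherwise choose a counterexample for each class. Their union
has at most $4cd=t$ cells and is $(d,2)$-confined by no class, contrary to
Step~1.

\emph{Step 3: for $r=d,d-1,\dots,0$, the class $\Gamma$
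$(r,2^{d-r+1})$-confines every $Y$ with $|Y|\leq 4r$.} The case $r=d$ is
Step~2. Assume the claim for some $r\geq 1$, and put $v=2^{d-r+1}$. Suppose
that some $Y$ with $|Y|\leq 4(r-1)$ is not $(r-1,2v)$-confined by $\Gamma$.
For each $X\subseteq Z$ with $|X|\leq 4$, choose $Q_X\subseteq\Gamma$
witnessing that $Y\cup X$ is $(r,v)$-confined.

For any two such sets $X$ and $X'$, the set $\Lambda(Q_X\cup Q_{X'},Y)$ has
at least $r$ elements, by the choice of $Y$. It is contained in
$\Lambda(Q_X,Y)$ and in $\Lambda(Q_{X'},Y)$, each of which has at most $r$
elements. Hence all these sets are equal to one set $\Lambda$ of size $r$.
Fix $\tau\in\Lambda$. The set $\Lambda(Q_X,Y\cup X)$ has at most $r$ elements
and restricts onto $\Lambda$, so it contains exactly one extension $\tau_X$
of $\tau$.

A legal assignment that witnesses $\tau\in\Lambda(Q_X\cup Q_{X'},Y)$ must
extend both $\tau_X$ and $\tau_{X'}$. So the assignments $\tau_X$ are
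pairwise compatible, and their union is an assignment on $Z$. It is legal,
because any four cells lie in some $X$ and $\tau_X$ is legal. This
contradicts the unsolvability of $\Phi$ and proves the claim for $r-1$.

For $r=0$ we obtain a nonempty $Q\subseteq\Gamma$ with $|Q|\leq 2^{d+1}=u$
and $\Lambda(Q,\emptyset)=\emptyset$. This set is contradictory.
\end{proof}

To color sets of vertices, we attach tags to the queries in such a way that
any two vertices of an edge reveal their positions in it. Given
$\lambda:[M]\times[M]\to[u]$, call a tuple $(h_1,\dots,h_u)$ of distinct
elements of $[M]$ \emph{aligned} if $\lambda(h_i,h_j)=i$ for all $i\neq j$.

\begin{lemma}\label{lem:tags}
There are a power of two $M$ and a map $\lambda$, depending only on $k$, such
that for all $H_1,\dots,H_u\subseteq[M]$ of size at least $M/c$, the product
$H_1\times\dots\times H_u$ contains an aligned tuple.
\end{lemma}

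\begin{proof}
Let $p>u$ be a prime, let $M$ be the power of two with $cup\leq M<2cup$, and
choose $\lambda$ uniformly at random. An \emph{array} is a family of distinct
elements $h_{i,r}\in[M]$ indexed by $i\in[u]$ and $r\in\mathbb{Z}_p$. For a
fixed array, consider the $p^2$ tuples $(h_{i,r+ir'})_{i\in[u]}$ with
$r,r'\in\mathbb{Z}_p$. Any two of them share at most one entry. The events
that they are aligned therefore depend on disjoint sets of values of
$\lambda$, and are independent. Each has probability $u^{-u(u-1)}$. So the
probability that some array has no aligned tuple of this form is at most
\[
(2cup)^{up}\bigl(1-u^{-u(u-1)}\bigr)^{p^2},
\]
which is less than $1$ for large $p$. Fix $p$ and $\lambda$ for which every
array has such a tuple. Any sets $H_1,\dots,H_u$ of size at least
$M/c\geq up$ have pairwise disjoint subsets of size $p$, and these form the
rows of an array.
\end{proof}

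\begin{definition}
A \emph{vertex} is a pair $(\phi,h)$ of a query $\phi$ and a tag $h\in[M]$.
An \emph{edge} is a set $\{(\phi_1,h_1),\dots,(\phi_u,h_u)\}$ such that
$(h_1,\dots,h_u)$ is aligned and $\{\phi_1,\dots,\phi_u\}$ is contradictory.
The queries $\phi_i$ need not be distinct. We write $\cS$ for the family of
all nonempty sets of at most $u$ vertices that are not edges.
\end{definition}

Every edge has exactly $u$ vertices, so $\cS$ contains all singletons.

\begin{lemma}\label{lem:hyper}
\begin{enumerate}
\item If $\Phi$ is solvable, then $\cS$ can be colored with $q+u$ colors so
that no edge is a union of sets of one color.
\item If $\Phi$ is not solvable, then every coloring of the vertices with $c$
colors has a monochromatic edge.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\sigma$ be a solution. Color $\{(\phi,h)\}$ by the value of $\phi$
under $\sigma$. Now let $S\in\cS$ have at least two elements. In any edge
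that contains $S$, a vertex $(\phi,h)\in S$ has position $\lambda(h,h')$,
where $h'$ is the tag of any other member of $S$. So the positions occupied
by $S$ do not depend on the edge, and since $S$ is not itself an edge, some
position $i\in[u]$ is unoccupied. Give $S$ the color $q+i$. If no edge
contains $S$, give it the color $q+1$.

An edge is not a union of singletons of one color, because its queries form a
contradictory set. It is not a union of sets of color $q+i$, because none of
these sets contains its $i$-th vertex.

(2) Give each query $\phi$ a color that is taken by at least $M/c$ of the
vertices $(\phi,h)$. By Lemma~\ref{lem:queries}, there are queries
$\phi_1,\dots,\phi_u$, possibly with repetitions, that have one color
$\gamma$ and form a contradictory set. Apply Lemma~\ref{lem:tags} to the sets
$H_i=\{h\mid(\phi_i,h)\text{ has color }\gamma\}$.
\end{proof}

\subsection{The Knowledge Base}

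Since $q$ and $M$ are powers of two, we can identify the vertices with the
bit strings of length $L=t\ell+2^t\log_2q+\log_2M$. Note that $L>u$. A
\emph{pattern} assigns bits to exactly $u$ of the $L$ positions, and a vertex
\emph{matches} the pattern if it has those bits. Two patterns \emph{clash} if
they assign different bits to some position. No vertex matches two clashing
patterns, and the $2^u$ patterns on a fixed set of positions clash pairwise.

For each $j\in[J]$, let the \emph{block} $V_j$ consist of one atom $(\pi,j)$
for every pattern $\pi$, and let $V=V_1\cup\dots\cup V_J$. Let $B$ be a set
of $b$ further atoms. For a nonempty set $S$ of vertices, define
\[
[S]_j=\{(\pi,j)\mid\text{no member of $S$ matches $\pi$}\}.
\]
This is a proper subset of $V_j$, and $[S\cup S']_j=[S]_j\cap[S']_j$. Let $D$
be the family of all $x\subseteq V$ such that, for every $j$, the set
$V_j\setminus x$ contains $u+1$ atoms whose patterns clash pairwise. The
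family $D$ is closed under subsets. Put
\begin{gather*}
G_1=\{x\subseteq V\mid V_1\subseteq x\},\qquad
G_2=\{x\subseteq V\mid V\setminus V_1\subseteq x\},\\
F=D\cup G_1\cup G_2\cup\{[S]_j\mid S\in\cS,\ j\in[J]\},
\end{gather*}
and let $K_\Phi=K(F,B)$.

\begin{lemma}\label{lem:family}
The family $F$ has the following properties.
\begin{enumerate}
\item If $|S|>u$, then $[S]_j\in D$.
\item If $e$ is an edge, then $[e]_j\notin F$.
\item $\Cl(F)=2^V$, and $F$ contains every $x\subseteq V$ with $|x|\leq k$.
\item For every $a\in V$ there is an $x\in F$ with $x\cup\{a\}\notin F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Choose $u+1$ members of $S$, and for each pair of them a position where
they differ. Each member is involved in at most $u$ chosen positions.
Restrict it to a set of exactly $u$ positions that includes these. The
resulting $u+1$ patterns clash pairwise, and their atoms are missing from
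$[S]_j$. The other blocks are missing entirely.

(2) Let $1\leq|S|\leq u$. If $\alpha$ is a vertex outside $S$, then some
pattern is matched by $\alpha$ and by no member of $S$: restrict $\alpha$ to
$u$ positions that distinguish it from every member. Hence $[S]_j$ is
nonempty, and $S$ is the set of vertices that match no pattern of $[S]_j$.
Thus $[S]_j$ determines both $j$ and $S$, and $[e]_j\neq[S]_{j'}$ for all
$S\in\cS$ and all $j'$. Next, $[e]_j\notin D$, because $u$ vertices cannot
match $u+1$ pairwise clashing patterns. Finally, $[e]_j$ contains no whole
block, so it is not in $G_1\cup G_2$.

(3) Every $x\subseteq V$ is the intersection of $x\cup V_1\in G_1$ and
$x\cup(V\setminus V_1)\in G_2$. If $|x|\leq k$, then $x\in D$, since
$2^u\geq u+1+k$.

(4) Obtain $x$ from $V$ by deleting, in each block, $u+1$ atoms whose
patterns use the same $u$ positions, with $a$ among the deleted atoms. Then
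$x\in D$. The set $x\cup\{a\}$ misses only $u$ atoms of the block of $a$, so
it is not in $D$. It contains no whole block, so it is not in $G_1\cup G_2$.
It meets every block, so it is not of the form $[S]_j$.
\end{proof}

\begin{lemma}\label{lem:poly}
For fixed $k$, a formula for $K_\Phi$ can be computed from $\Phi$ in
polynomial time.
\end{lemma}

\begin{proof}
There are $J2^u\binom{L}{u}+b$ atoms, which is polynomial in $\ell$. The
definitions of $D$, $G_1$ and $G_2$ translate directly into formulas of
polynomial size. It remains to express that $x=[S]_j$ for some $S\in\cS$ and
some $j$.

Suppose that $x=[S]_j$ with $S=\{\alpha_1,\dots,\alpha_u\}$, allowing
repetitions. For each $i$ there is an assignment $\pi_i$ of bits to exactly
$u-1$ positions such that $\alpha_i$ is the only member of $S$ that agrees
with $\pi_i$. At any other position $p$, the string $\alpha_i$ has the bit
$1$ if and only if the atom $(\pi_i\cup\{p\mapsto 1\},j)$ is false in $x$.

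For arbitrary $j$ and $\pi_1,\dots,\pi_u$, this rule defines strings
$\alpha_1,\dots,\alpha_u$ whose bits are constants or negated atoms. We write
a formula stating that $x=[\{\alpha_1,\dots,\alpha_u\}]_j$ and that
$\{\alpha_1,\dots,\alpha_u\}$ is not an edge. The first condition is one
short equivalence for each atom of $V$. The second is a fixed Boolean
function of constantly many subformulas, namely
\begin{itemize}
\item the bits of the $u$ tables and tags,
\item the equalities between the $ut$ cells occurring in the $u$ queries, and
\item the copies of $\Phi$ with four of these cells substituted for
$z_0,\dots,z_3$ and constants substituted for $v_1,v_2,v_3$.
\end{itemize}
So this formula has polynomial size. The disjunction over the polynomially
many choices of $j,\pi_1,\dots,\pi_u$ defines exactly the sets $[S]_j$ with
$S\in\cS$. We conjoin the resulting formula for $F$ with $\bigwedge B$.
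\end{proof}

\subsection{Correctness of the Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Lemma~\ref{lem:poly}, it remains to prove the two properties.

\emph{Part 1.} Let $\Phi$ be solvable, and color $\cS$ as in
Lemma~\ref{lem:hyper}(1). For each color $\gamma$, let $F_\gamma$ consist of
$D$ and all sets $[S]_j$ where $j\in[J]$ and $S$ is a nonempty union of sets
of color $\gamma$. This family is closed: within a block we have
$[S]_j\cap[S']_j=[S\cup S']_j$, sets from different blocks intersect in
$\emptyset\in D$, and $D$ is closed under subsets.

Moreover, $F_\gamma\subseteq F$. Indeed, such a union $S$ is not an edge. So
either $S\in\cS$, or $|S|>u$ and Lemma~\ref{lem:family}(1) applies. Together
with $G_1$ and $G_2$, we have $q+u+2$ closed families whose union is $F$. By
(\ref{eq:const}) and Theorem~\ref{thm:sperner}, $K_\Phi$ is simplifiable
without new atoms.

\emph{Part 2.} Let $\Phi$ be unsolvable. Suppose that $(E,\mu)$ distributes
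$K_\Phi$, either with at most two bases under $\Sigma$, or with at most $k$
bases under $\GMax$ or $\GMin$. Add tautological bases so that
$E=(K_1,\dots,K_k)$. For $x\subseteq V$, put $f_i(x)=H(x\cup B,K_i)$. By
Lemma~\ref{lem:family}(3) and (O1), every set $x\cup B$ is a model of $\mu$.
Since $\emptyset\in F$, (O3) gives
\begin{equation}\label{eq:sum}
\sum_i f_i(x)=\sum_i f_i(\emptyset)\qquad\text{for all }x\in F.
\end{equation}
Let $m_i$ be the least model of $K_i$. For $x\in F$, let $w_i(x)$ be a model
of $K_i$ nearest to $x\cup B$.

\emph{Step 1: $|m_i\cap V|\leq k$ for all $i$.} Consider first $\GMax$ and
$\GMin$. If $m_i\cap V$ had a subset of size $k$, then all subsets of that
set would be in $F$, by Lemma~\ref{lem:family}(3). By
Lemma~\ref{lem:least}(1), $f_i$ would take $k+1$ different values on them.
This contradicts (O3), since the vectors have length $k$.

Now consider $\Sigma$, and suppose that $a\in m_i\cap V$. By
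Lemma~\ref{lem:family}(4), choose $x\in F$ with $x\cup\{a\}\notin F$. Adding
$a$ to $x$ lowers $f_i$ by $1$. There is at most one other base that is not
tautological, and its distance rises by at most $1$. So the sum does not
increase, and $x\cup\{a\}\in F$, a contradiction. Hence
$m_i\cap V=\emptyset$.

\emph{Step 2: nearest models add few atoms of $V$.} Let $n_i$ be the number
of new atoms in $m_i$. By Step~1,
$f_i(\emptyset)\leq H(B,m_i)\leq b+k+n_i$. Since $m_i\subseteq w_i(x)$, we
also have $f_i(x)\geq|(w_i(x)\cap V)\setminus x|+n_i$. With (\ref{eq:sum}),
this yields
\begin{equation}\label{eq:few}
\sum_i|(w_i(x)\cap V)\setminus x|\leq k(b+k)=R\qquad\text{for all }x\in F.
\end{equation}

\emph{Step 3: many edges have one color.} For each $j\in[J]$, color the
vertex $\alpha$ by the tuple
\[
(w_1(x)\cap B,\dots,w_k(x)\cap B),\qquad\text{where }x=[\{\alpha\}]_j\in F.
\]
There are at most $2^{kb}=c$ colors, so by Lemma~\ref{lem:hyper}(2) the
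$j$-th coloring has a monochromatic edge $e_j$. As $J=c(2R+1)$, there is a
set $I$ of $2R+1$ indices $j$ for which the edges $e_j$ all have the same
color. Put
\[
X_j=\{[\{\alpha\}]_j\mid\alpha\in e_j\},\qquad
w_i^*=\bigcap_{j\in I}\ \bigcap_{x\in X_j}w_i(x).
\]
Since $K_i$ is Horn, $w_i^*$ is a model of $K_i$. By the choice of $I$, we
have $w_i^*\cap B=w_i(x)\cap B$ for all $j\in I$ and $x\in X_j$.

Take $x\in X_j$ and $x'\in X_{j'}$ for two different indices $j,j'\in I$.
These sets are disjoint, so every atom of $w_i^*\cap V$ lies in
$w_i(x)\setminus x$ or in $w_i(x')\setminus x'$. By (\ref{eq:few}),
$\sum_i|w_i^*\cap V|\leq 2R$. We can therefore fix $j\in I$ such that $V_j$
is disjoint from all the sets $w_i^*$.

\emph{Step 4: in block $j$ the nearest models copy their arguments.} Let
$x\in X_j$. The atoms of $B\setminus w_i^*$ are missing from $w_i(x)$. The
atoms of $w_i^*\setminus B$ belong to $w_i(x)$ and not to $x$. Hence
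\begin{equation}\label{eq:incl}
(x\cup B)\sd w_i(x)\supseteq B\sd w_i^*,\qquad\text{and so}\qquad
f_i(x)\geq|B\sd w_i^*|\geq f_i(\emptyset).
\end{equation}
By (\ref{eq:sum}), equality holds throughout (\ref{eq:incl}), for every $i$.
It follows that $w_i(x)=x\cup w_i^*$ and $|B\sd w_i^*|=f_i(\emptyset)$.

Finally, let $y=\bigcap_{x\in X_j}x=[e_j]_j$. For every $i$, the set
$y\cup w_i^*=\bigcap_{x\in X_j}w_i(x)$ is a model of $K_i$. Therefore
\[
f_i(y)\leq H(y\cup B,\,y\cup w_i^*)=|B\sd w_i^*|=f_i(\emptyset).
\]
By (O2) we get $y\in F$, which contradicts Lemma~\ref{lem:family}(2).
\end{proof}

A simplifiable KB is $k$-distributable for every $k$ and every $\otimes$. So
Fact~C and Theorem~\ref{thm:gap} give all the hardness claims of
Theorem~\ref{thm:main}, with and without new atoms. This completes the proof
of that theorem. We record two consequences.

\begin{corollary}\label{cor:final}
\begin{enumerate}
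\item The set of simplifiable KBs is neither in $\NP$ nor in $\coNP$, with or
without new atoms.
\item For $\Delta^{H,\GMax}$ and $\Delta^{H,\GMin}$, it is $\NEXP$-hard to
approximate the least $k$ for which a given KB is $k$-distributable within
any constant factor.
\end{enumerate}
\end{corollary}

\begin{proof}
The nondeterministic time hierarchy theorem gives $\NEXP\neq\NP$. If
$\NEXP\subseteq\coNP$, then $\NP\subseteq\coNP$, hence $\NP=\coNP$ and
$\NEXP=\NP$. This proves the first claim. The second follows from
Theorem~\ref{thm:gap}, since $k$ is arbitrary there.
\end{proof}

The first claim needs no complexity assumption. It rules out characterizing
simplifiability by closure of the models under finitely many Boolean
functions, or by finitely many forbidden configurations such as the critical
pairs that work for 1CNF in \cite{HMW16}. Conditions of either kind can be
checked in $\coNP$.

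\section{Conclusion}

We have determined the complexity of distributing a knowledge base into a
fixed number of Horn bases under Hamming distance, when new atoms are
allowed. Table~\ref{tab:summary} collects the results. The entries marked
$\NEXP$-c.\ remain valid if new atoms are forbidden.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $k=1$ & $k=2$ & fixed $k\geq 3$ & worst-case number of bases\\ \hline
$\Delta^{H,\Sigma}$ & $\NEXP$-c. & $\NEXP$-c. & always possible & $3$\\ \hline
$\Delta^{H,\GMax}$ & $\NEXP$-c. & $\NEXP$-c. & $\NEXP$-c. &
between $\sqrt n$ and $n+2$\\ \hline
$\Delta^{H,\GMin}$ & $\NEXP$-c. & $\NEXP$-c. & $\NEXP$-c. &
between $\sqrt n$ and $n+2$\\ \hline
\end{tabular}
\caption{Distribution into at most $k$ Horn bases, with new atoms allowed.
The last column refers to KBs over $n\geq 4$ atoms.}\label{tab:summary}
\end{table}

The difference between the rows has a single cause. A Horn base can reward
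the presence of atoms by containing them in its least model. Under the sum,
two further bases can cancel this reward and encode an arbitrary KB while
doing so. Under $\GMax$ and $\GMin$, all models of the result must have the
same multiset of distances, which limits the reward that a bounded profile
can give. Step~1 in the proof of Theorem~\ref{thm:gap} is the only place
where the operators are treated differently.

Three questions remain open. We have not determined the complexity for
$\Sigma$ and $k\geq 3$ when new atoms are forbidden. The worst-case number of
bases under $\GMax$ and $\GMin$ is not known exactly. Finally, the three
bases of Theorem~\ref{thm:upper} may be exponentially large, and it would be
useful to know how many Horn bases are needed when their size must be
polynomial.

\end{document}
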